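\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cT}{\mathcal T}
\newcommand{\tD}{\widetilde\Delta}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{How Much Can Self-Adaptation Gain over Transfer Learning?\\ A Sharp Stepsize Threshold for M-L2O}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
M-L2O meta-trains a learned optimizer on a single task, aiming at initial weights that adapt to shifted tasks faster than the training optimum does. We determine how large this advantage over transfer learning can be when the optimizer risk is convex and $L$-smooth. Suppose that $k$ gradient steps of size $\alpha$ from some initial point give error $\varepsilon$ on every task within gradient distance $\Delta$ of the training task. Let $\Lambda=\alpha\sum_{j<k}\max\{1,\alpha L-1\}^j$. We prove that transfer learning then gives error $3\varepsilon$, within any fixed fraction of that distance, after $O((L+1/\alpha)\Lambda\log(2+\Lambda\Delta^2/\varepsilon))$ steps. Strongly convex examples attain this bound for every $\alpha L>1$. The largest possible gain is therefore one logarithmic factor for $\alpha\le 2/L$, and exponential in $k$ for $\alpha>2/L$. Above the threshold we also prove a universality theorem: with auxiliary weights, constant-stepsize gradient descent on a strongly convex function simulates any first-order method with Lipschitz updates, at logarithmic overhead. Under a Hessian gap $\tD$ and strong convexity $\mu$, the optimal number of adaptation steps thus drops at the threshold from $\widetilde\Theta(L/\mu)$ to $\widetilde\Theta((1+\tD/\mu)^{1/2})$.
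\end{abstract}

\section{Introduction}

Learning to Optimize (L2O) replaces a hand-designed update rule by a trained one. The trained rule, called the \textbf{optimizer}, can be very fast on problems, called \textbf{optimizees}, that resemble its training data. After a shift in the task distribution its weights have to be adapted. The standard remedy is transfer learning, which starts at the weights that were optimal in training and takes gradient steps on the new task.

\citet{yang2023} proposed a different starting point. Their method, M-L2O, applies the objective of Model-Agnostic Meta-Learning (MAML) \citep{finn2017} to a \emph{single} training task. Their analysis assumes that the optimizer risk is strongly convex, that tasks differ by bounded gradient and Hessian gaps, and that the meta-objective has a minimizer other than the training optimum. Their Remark~2 argues that this other minimizer adapts better than the training optimum. That argument compares two upper bounds, so it leaves open whether an advantage exists and how large it can be.

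We answer both questions, measuring the advantage in adaptation steps. The answer is governed by the product of the adaptation stepsize $\alpha$ and the smoothness $L$ of the optimizer risk. Large values of $\alpha L$ are relevant in L2O, because $L$ can grow rapidly with the unrolling length. Our contributions are as follows.
\begin{itemize}
\item \textbf{A limit for every initial point.} On every smooth convex training task, transfer learning matches the best initial point after an explicit number of steps (Theorem~\ref{thm:limit}). For $\alpha L\le2$ the overhead is a single logarithm, whatever the dimension and condition number.
\item \textbf{Matching examples.} For every $\alpha L>1$, the limit is attained by minimizers of the multi-step M-L2O objective on a strongly convex task (Theorem~\ref{thm:example}). For fixed $\alpha L>2$ and condition number $\kappa$, these points solve all linear shifts in the task class exactly in $O(\log\kappa)$ steps. Transfer learning needs $\Omega(\kappa\log(1/\varepsilon))$ steps for relative error $\varepsilon$.
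\item \textbf{Universality above the threshold.} Once $\alpha L>2$, a convex term in auxiliary weights can make gradient descent execute an arbitrary first-order method with Lipschitz updates (Theorem~\ref{thm:universal}). This gives the optimal dependence of the adaptation time on the Hessian gap, up to logarithms. No such term achieves this for $\alpha L\le2$ (Corollary~\ref{cor:rate} and Proposition~\ref{prop:lower}).
\end{itemize}

\section{Related Works}

\subsection{Learning to Optimize}
Recurrent learned optimizers were popularized by \citet{andry2016}. \citet{wang2021} analyzed meta-gradients and generalization for stepsize tuning on quadratics. The closest work to ours is \citet{yang2023}, from which we take the single-task objective, the gradient and Hessian gaps, and the comparison with transfer learning. It contains no lower bound for either method.

\subsection{Fast Adaptation}
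Convex analyses of MAML usually require $\alpha\le1/(2L)$ \citep{finn2019,fallah2021}. \citet{collins2022} compared MAML with non-adaptive training when the training tasks vary in difficulty. Separations in sample complexity have been obtained through non-convex parameterizations \citep{saunshi2020,chua2021}. In the same direction, \citet{arnold2021} observed that extra layers can act as a preconditioner, and \citet{finn2018} proved that a gradient step on a deep network can approximate any learning algorithm. Our results show that, for the number of adaptation steps, a stepsize slightly above $2/L$ can take the place of non-convexity. We know of no earlier universality result for this strongly convex setting, nor of an earlier tight comparison with transfer learning over all smooth convex training tasks.

\subsection{Large Stepsizes and Similar Tasks}
Gradient steps on convex functions are nonexpansive up to $\alpha=2/L$, a fact central to \citet{hardt2016}. Larger steps occur in practice \citep{cohen2021}. They are known to give acceleration through stepsize schedules \citep{altschuler2023,grimmer2023} and on logistic regression \citep{wu2024}. The rate $(\tD/\mu)^{1/2}$ under Hessian similarity is known for purpose-built methods \citep{arjevani2015,kovalev2022}. What is new here is that constant-stepsize gradient descent attains it.

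Programming gradient descent also has precedents. \citet{chatz2019} encode computations in online gradient descent, where the loss changes between steps. \citet{sharma2026} uses a clock coordinate in piecewise quadratic, possibly discontinuous objectives. We need one fixed smooth strongly convex function. We obtain it from the extension theorem of \citet{azagra2018}, whose finite version appears in \citet{taylor2017}.

\section{Problem Formulation and Algorithm}

\subsection{L2O Problem Definition}
An optimizer with weights $\phi$ updates the parameter of an optimizee $l$ by $\theta_{t+1}=\theta_t+m(\nabla l(\theta_t),\phi)$. After $T$ iterations it incurs the \emph{optimizer risk} $l(\theta_T(\phi))$. We identify a task with this function of $\phi$, and write $g$ for the training task and $f$ for a testing task. To isolate the effect of the initial point, we let adaptation use exact gradients of the testing task.

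\subsection{M-L2O and Transfer Learning}
One adaptation step is the map
\[
A_{f,\alpha}(\phi)=\phi-\alpha\nabla f(\phi),
\]
written $A_f$ when the stepsize is $\alpha$. Transfer learning adapts from $\phi_*=\arg\min g$. M-L2O adapts from a minimizer of
\[
G_k(\phi)=g(A_g^k(\phi)),
\]
which we call a \emph{$k$-step meta-optimum}. \citet{yang2023} take $k=1$. When $\phi_*$ is unique, the meta-optima are the solutions of $A_g^k(\phi)=\phi_*$, and $\phi_*$ is one of them.

\section{Adaptation Theorems for M-L2O}

\subsection{Technical Assumptions and Definitions}
Let $\cS_{\mu,L}$ denote the $\mu$-strongly convex functions with $L$-Lipschitz gradient, where $\mu=0$ means convex.

\begin{assumption}\label{ass:convex}
The training task $g\in\cS_{0,L}$ has a unique minimizer $\phi_*$.
\end{assumption}
Our $L$ is the constant $L_{g_T}$ of \citet{yang2023}. All of our examples are strongly convex.

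\begin{assumption}\label{ass:shift}
The testing task ranges over the class $\cF(\Delta)$ of all $f\in\cS_{0,L}$ such that $\nabla f-\nabla g$ is bounded in norm by $\Delta$ and is $\tD$-Lipschitz.
\end{assumption}
This is their Assumption~4, placed on the optimizer risks instead of the optimizees. The value $\tD\in[0,\infty]$ is suppressed in the notation. The class always contains the \emph{linear shifts} $g-\ip{v}{\cdot}$ with $\|v\|\le\Delta$. We define the worst-case testing error by
\[
\cE_{k,\alpha}(\phi;\Delta)=\sup_{f\in\cF(\Delta)}\big[f(A_{f,\alpha}^k(\phi))-\inf f\big],
\]
and we put
\[
q=\max\{1,\alpha L-1\},\qquad \Lambda=\alpha\sum_{j=0}^{k-1}q^j .
\]

\subsection{Main Theorems}
We begin with two cases in which M-L2O gains nothing.

\begin{proposition}\label{prop:none}
Suppose that Assumption~\ref{ass:convex} holds. If $\alpha L<1$, then $\phi_*$ is the only $k$-step meta-optimum. For any $\alpha$, if $\phi_M$ is a one-step meta-optimum and $f$ is a linear shift, then $A_f^n(\phi_M)=A_f^n(\phi_*)$ for all $n\ge1$.
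\end{proposition}

Thus the non-trivial meta-optimum postulated in Assumption~2 of \citet{yang2023} requires $\alpha L\ge1$, and a gain on linear shifts requires $k>1$. The next theorem limits the gain of any initial point, however it was found.

\begin{theorem}[Limit on the gain]\label{thm:limit}
Suppose that Assumptions~\ref{ass:convex} and~\ref{ass:shift} hold, and that $\cE_{k,\alpha}(\phi_0;\Delta)\le\varepsilon$ for some $\phi_0$, $k\ge1$ and $\varepsilon>0$. Let $\eta=\min\{\alpha,1/L\}$ and $\sigma\in(0,1)$. Then
\[
\cE_{n,\eta}(\phi_*;(1-\sigma)\Delta)\le3\varepsilon
\qquad\text{for all}\qquad
n\ge\frac{4\Lambda}{\eta}\Big(\frac4{\sigma^2}+\log_+\frac{2\Lambda\Delta^2}{\varepsilon}\Big),
\]
where $\log_+=\max\{\log,0\}$. If $\alpha L\le2$, then $\Lambda/\eta\le2k$.
\end{theorem}

Read in the other direction, this is a lower bound for each individual training task: if transfer learning is slow, then so is every initial point. The proof shows that fast adaptation from a single point forces an approximate Polyak--{\L}ojasiewicz inequality on all nearby tasks. Both the factor $\Lambda/\eta$ and the logarithm are necessary.

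\begin{theorem}[The limit is attained]\label{thm:example}
Let $\alpha L>1$, let $k$ be odd, and let $\Delta>0$. Let $H\in\R^{p\times p}$ be any symmetric matrix with $(17/\Lambda)I\preceq H\preceq(1/\alpha)I$. Put $\mu=1/(2\Lambda)$ and $\chi=(\alpha L)^2/(\alpha L-1)$. There is a training task $g\in\cS_{\mu,L}$ on $\R^{p+1}$, with Lipschitz Hessian, that has the following properties.
\begin{enumerate}
\item[(a)] $g(x,c)=\frac12x^\top Hx+\frac{c^2}{2\alpha}$ for $\|(x,c)\|\le\Lambda\Delta$. In particular $\phi_*=0$.
\item[(b)] There is a non-empty open set of $k$-step meta-optima $\phi_M$ such that, for every $\tD\le\mu/2$,
\[
\cE_{k,\alpha}(\phi_M;\Delta)\le C\chi k^6(\Lambda\tD)^2\,\Lambda\Delta^2 ,
\]
where $C$ is an absolute constant. Linear shifts are solved exactly.
\item[(c)] If $\lambda_{\min}(H)=17/\Lambda$ and $\Lambda\ge68\alpha$, then for all $\tD\ge0$, $\Delta'\le\Delta$, $0<\eta\le2\alpha$ and $n\ge0$,
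\[
\cE_{n,\eta}(\phi_*;\Delta')\ge\frac{\Lambda\Delta'^2}{34}\exp\Big(-\frac{68\eta n}{\Lambda}\Big).
\]
\end{enumerate}
\end{theorem}

Part (c) covers every constant stepsize for which $\phi_*$ is stable. Parts (a) and (b) say that one additional weight turns $k$ gradient steps into a Newton step.

\begin{remark}[Comparison with transfer learning]
Fix $\sigma$, take $k$ odd with $\Lambda\ge68\alpha$, and let $\varepsilon/(\Lambda\Delta^2)$ be small. The two theorems determine how many transfer learning steps are needed to match M-L2O, in the worst case over $g$ and $\tD$.
\begin{center}
\begin{tabular}{ll}
\toprule
Regime & Steps needed to match $k$ steps of M-L2O\\
\midrule
$\alpha L<1$ & $k$ (the methods coincide)\\
$1<\alpha L\le2$ & $\Theta\big(k\log(\Lambda\Delta^2/\varepsilon)\big)$\\
$\alpha L=2+\gamma$, $0<\gamma\le1$ & $\Theta\big(\gamma^{-1}((1+\gamma)^k-1)\log(\Lambda\Delta^2/\varepsilon)\big)$\\
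\bottomrule
\end{tabular}
\end{center}
For $\alpha L=3$ the example has condition number $\kappa=\Theta(2^k)$. At any fixed relative accuracy, it tolerates Hessian gaps of order $\mu/\log^3\kappa$. The last two rows also apply to multi-task MAML. Indeed, Theorem~\ref{thm:limit} allows any initial point, and the points in (b) minimize the MAML objective for every distribution of linear shifts in $\cF(\Delta)$.
\end{remark}

\begin{remark}[The choice of $\alpha$]
Every function $f$ is an optimizer risk: take $\theta_0=0$, $m(z,\phi)=\phi$ and $l(\theta)=f(\theta/T)$. The optimizee is then $(L/T^2)$-smooth. The first stepsize condition of \citet{yang2023} involves only this optimizee constant, so it holds in all three regimes once $T^2\ge2\alpha L$. We do not impose their second condition, which involves the Lipschitz constant of the Hessian and serves their analysis of meta-training.
\end{remark}

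\subsection{Universality above the Threshold}
Theorem~\ref{thm:example} needs a locally quadratic task and a small Hessian gap. We remove both restrictions by allowing auxiliary weights on which the task shift does not act.

Let $\cT$ be the class of $f_0\in\cS_{\mu,L_0}$ on $\R^p$ with $\|\nabla f_0(0)\|\le\Delta$, where $\mu>0$. Their minimizers lie in the ball $\|x\|\le\Delta/\mu$. A \emph{lift} is a differentiable convex function $V(x,w)\ge0$ with $V(x,0)=0$ on this ball. It turns each $f_0\in\cT$ into the lifted task
\[
f(x,w)=f_0(x)+V(x,w).
\]
The same $V$ is used for all tasks. Lifting preserves the minimum value, and
\begin{equation}\label{eq:lift}
f(x,w)-\min f\ge f_0(x)-\min f_0 .
\end{equation}

An \emph{$n$-query method} consists of $B$-Lipschitz maps $\Psi_1,\dots,\Psi_n:\R^d\times\R^p\to\R^d$ with $\Psi_i(0,0)=0$, where $n,B\ge1$ and $d\ge p$. Let $\Pi$ select the first $p$ coordinates. A \emph{$\delta$-inexact run} on $f_0$ is a sequence
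\[
a_0=0,\qquad a_i=\Psi_i\big(a_{i-1},\,\alpha\nabla f_0(\Pi a_{i-1})+\xi_i\big)\quad(1\le i\le n),
\]
with output $\Pi a_n+\xi_{n+1}$, where all $\|\xi_i\|\le\delta$.

\begin{theorem}[Universality]\label{thm:universal}
Let $\gamma\in(0,1]$, $\alpha=\gamma/(2L_0)$ and $L=(2+\gamma)/\alpha$. Fix an $n$-query method, $R\ge\Delta/\mu$ and $\delta\in(0,R]$. There are a lift, an integer $k$ and a point $\phi_M$, with
\[
k=O\Big(\frac n\gamma\log\frac{2BR}{\delta}\Big),\qquad \|\phi_M\|=O(k^{3/2}R),
\]
such that the following hold for every $f_0\in\cT$.
\begin{enumerate}
\item[(a)] The lifted task $f$ lies in $\cS_{\mu',L}$, where $\mu'=\min\{\mu,1/(2\alpha k)\}$.
\item[(b)] If $f_0$ is minimized at $0$, then $\phi_M$ is a $k$-step meta-optimum of $f$.
\item[(c)] If all $\delta$-inexact runs on $f_0$ satisfy $\max_i\|a_i\|\le R$, then $f(A_f^k(\phi_M))\le f_0(y)$, where $y$ is the output of one such run.
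\end{enumerate}
\end{theorem}

The proof rests on three facts. A convex gradient step can compute any Lipschitz map, provided that the result is scaled down. Steps with $\alpha L>2$ restore the scale in logarithmic time. One more coordinate, acting as a clock, schedules these steps without destroying convexity. Applying the theorem to an accelerated method gives the following rate.

\begin{corollary}\label{cor:rate}
Take $\alpha$ and $L$ as in Theorem~\ref{thm:universal}. Let the training task $g_0\in\cS_{\mu,L_0}$ be minimized at $0$, and let $0<\varepsilon\le\Delta^2/\mu$. There are a lift satisfying (a) and a $k$-step meta-optimum of the lifted training task, with
\[
k=O\Big(\frac1\gamma\sqrt{1+\frac{\tD}{\mu}}\;\log^2\frac{2L_0\Delta^2}{\gamma\mu^2\varepsilon}\Big),
\]
from which $k$ steps give error at most $\varepsilon$ on the lift of every $f_0\in\cT$ for which $\nabla f_0-\nabla g_0$ is $\tD$-Lipschitz.
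\end{corollary}

The choice $g_0=\mu\|x\|^2/2$ and $\tD=L_0$ covers all of $\cT$. Hence, after one lift, constant-stepsize gradient descent attains Nesterov's rate up to a logarithm. Neither the condition $\alpha L>2$ nor the square root can be improved.

\begin{proposition}\label{prop:lower}
Suppose that some lift, stepsize $\alpha$ and initial point give error at most $\varepsilon$ after $k$ steps on all the tasks of Corollary~\ref{cor:rate}.
\begin{enumerate}
\item[(a)] Let $g_0$ be quadratic with extreme eigenvalues $\mu$ and $L_0$, and let $\varepsilon\le\Delta^2/(8\mu)$. If the lifted training task is $L$-smooth and $\alpha L\le2$, then $k\ge L_0/(4\mu)$, even for $\tD=0$.
\item[(b)] Let $g_0=\mu\|x\|^2/2$, $0<\tD\le L_0-\mu$, $p\ge(\tD/\mu)^{1/2}$ and $\varepsilon\le\Delta^2\mu^{1/2}\tD^{-3/2}$. Then $k+1>\frac15(\tD/\mu)^{1/2}$, whatever the stepsize.
\end{enumerate}
\end{proposition}

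\section{Conclusion and Discussion}
We have determined the largest advantage in adaptation steps that M-L2O can have over transfer learning on convex tasks. It is absent for $\alpha L<1$, logarithmic for $1<\alpha L\le2$, and exponential beyond that. In the last regime, auxiliary weights let gradient descent carry out general first-order methods while the task stays strongly convex.

The examples are worst-case constructions, and we do not claim that trained recurrent optimizers use this mechanism. The single-task objective takes the same value at the good meta-optima as at $\phi_*$, and we have not shown which of them meta-training selects from a random start. Our results assume exact gradients, so they do not address the sampling terms in the bound of \citet{yang2023}. Finally, Theorems~\ref{thm:limit} and~\ref{thm:example} allow the shift to act on all weights, whereas Theorem~\ref{thm:universal} does not. Whether universality survives such shifts is open.

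\begin{thebibliography}{99}\small
\bibitem[Altschuler and Parrilo(2023)]{altschuler2023} J.~Altschuler and P.~Parrilo. Acceleration by stepsize hedging I: Multi-step descent and the silver stepsize schedule. arXiv preprint, 2023.
\bibitem[Andrychowicz et~al.(2016)]{andry2016} M.~Andrychowicz et al. Learning to learn by gradient descent by gradient descent. \emph{NeurIPS}, 2016.
\bibitem[Arjevani and Shamir(2015)]{arjevani2015} Y.~Arjevani and O.~Shamir. Communication complexity of distributed convex learning and optimization. \emph{NeurIPS}, 2015.
\bibitem[Arnold et~al.(2021)]{arnold2021} S.~Arnold, S.~Iqbal, and F.~Sha. When MAML can adapt fast and how to assist when it cannot. \emph{AISTATS}, 2021.
\bibitem[Azagra et~al.(2018)]{azagra2018} D.~Azagra, E.~Le~Gruyer, and C.~Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. \emph{J. Funct. Anal.}, 2018. arXiv:1706.02235.
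\bibitem[Chatziafratis et~al.(2019)]{chatz2019} V.~Chatziafratis, T.~Roughgarden, and J.~Wang. On the computational power of online gradient descent. \emph{COLT}, 2019.
\bibitem[Chua et~al.(2021)]{chua2021} K.~Chua, Q.~Lei, and J.~Lee. How fine-tuning allows for effective meta-learning. \emph{NeurIPS}, 2021.
\bibitem[Cohen et~al.(2021)]{cohen2021} J.~Cohen, S.~Kaur, Y.~Li, Z.~Kolter, and A.~Talwalkar. Gradient descent on neural networks typically occurs at the edge of stability. \emph{ICLR}, 2021.
\bibitem[Collins et~al.(2022)]{collins2022} L.~Collins, A.~Mokhtari, and S.~Shakkottai. How does the task landscape affect MAML performance? \emph{CoLLAs}, 2022.
\bibitem[Fallah et~al.(2021)]{fallah2021} A.~Fallah, A.~Mokhtari, and A.~Ozdaglar. Generalization of model-agnostic meta-learning algorithms: Recurring and unseen tasks. \emph{NeurIPS}, 2021.
\bibitem[Finn et~al.(2017)]{finn2017} C.~Finn, P.~Abbeel, and S.~Levine. Model-agnostic meta-learning for fast adaptation of deep networks. \emph{ICML}, 2017.
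\bibitem[Finn and Levine(2018)]{finn2018} C.~Finn and S.~Levine. Meta-learning and universality: Deep representations and gradient descent can approximate any learning algorithm. \emph{ICLR}, 2018.
\bibitem[Finn et~al.(2019)]{finn2019} C.~Finn, A.~Rajeswaran, S.~Kakade, and S.~Levine. Online meta-learning. \emph{ICML}, 2019.
\bibitem[Grimmer et~al.(2023)]{grimmer2023} B.~Grimmer, K.~Shu, and A.~Wang. Accelerated gradient descent via long steps. arXiv:2309.09961, 2023.
\bibitem[Hardt et~al.(2016)]{hardt2016} M.~Hardt, B.~Recht, and Y.~Singer. Train faster, generalize better: Stability of stochastic gradient descent. \emph{ICML}, 2016.
\bibitem[Kovalev et~al.(2022)]{kovalev2022} D.~Kovalev, A.~Beznosikov, E.~Borodich, A.~Gasnikov, and G.~Scutari. Optimal gradient sliding and its application to optimal distributed optimization under similarity. \emph{NeurIPS}, 2022.
\bibitem[Monteiro and Svaiter(2013)]{monteiro2013} R.~Monteiro and B.~Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. \emph{SIAM J. Optim.}, 2013.
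\bibitem[Nemirovski and Yudin(1983)]{nemirovski1983} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem[Nesterov(2004)]{nesterov2004} Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem[Saunshi et~al.(2020)]{saunshi2020} N.~Saunshi, Y.~Zhang, M.~Khodak, and S.~Arora. A sample complexity separation between non-convex and convex meta-learning. \emph{ICML}, 2020.
\bibitem[Sharma(2026)]{sharma2026} D.~Sharma. Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. arXiv:2611.41887, 2026.
\bibitem[Taylor et~al.(2017)]{taylor2017} A.~Taylor, J.~Hendrickx, and F.~Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. \emph{Math. Program.}, 2017.
\bibitem[Wang et~al.(2021)]{wang2021} X.~Wang, S.~Yuan, C.~Wu, and R.~Ge. Guarantees for tuning the step size using a learning-to-learn approach. \emph{ICML}, 2021.
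\bibitem[Wu et~al.(2024)]{wu2024} J.~Wu, P.~Bartlett, M.~Telgarsky, and B.~Yu. Large stepsize gradient descent for logistic loss: Non-monotonicity of the loss improves optimization efficiency. \emph{COLT}, 2024.
\bibitem[Yang et~al.(2023)]{yang2023} J.~Yang, X.~Chen, T.~Chen, Z.~Wang, and Y.~Liang. M-L2O: Towards generalizable learning-to-optimize by test-time fast self-adaptation. \emph{ICLR}, 2023. arXiv:2303.00039.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Statement of the Extension Theorem}
We use standard facts on smooth convex functions \citep{nesterov2004}. In particular, $U\in\cS_{\mu,L}$ if and only if $U-\frac\mu2\|\cdot\|^2\in\cS_{0,L-\mu}$. The only other result that we quote is the following.

\begin{lemma}[{\citealp[Proposition~2.1 and Theorem~2.4]{azagra2018}}]\label{lem:ext}
Let $E\subset\R^N$ be arbitrary, and let $U:E\to\R$, $G:E\to\R^N$ and $K>0$. Some function in $\cS_{0,K}$ has values $U$ and gradients $G$ on $E$ if and only if, for all $a,b\in E$,
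\[
S(a,b):=U(a)-U(b)-\ip{G(b)}{a-b}-\frac{\|G(a)-G(b)\|^2}{2K}\ge0 .
\]
\end{lemma}

\subsection{Proof of Supporting Lemmas}

\begin{lemma}[Sensitivity]\label{lem:sens}
If $f\in\cS_{0,L}$, then $A_f$ is $q$-Lipschitz. If also $\|\nabla f'-\nabla f\|\le\delta$ everywhere, then $\|A_{f'}^k(\phi)-A_f^k(\phi)\|\le\Lambda\delta$ for all $\phi$.
\end{lemma}
\begin{proof}
Let $u=x-y$ and $v=\nabla f(x)-\nabla f(y)$. Since $\ip uv\ge\|v\|^2/L$ and $\|v\|\le L\|u\|$,
\[
\|u-\alpha v\|^2\le\|u\|^2+\alpha(\alpha-2/L)\|v\|^2\le q^2\|u\|^2 .
\]
The distances $e_t$ between the two trajectories therefore satisfy $e_0=0$ and $e_{t+1}\le qe_t+\alpha\delta$.
\end{proof}

\begin{lemma}[A convex clock]\label{lem:clock}
Let $\alpha L>1$, $k\ge2$, $0<\mu\le1/(2\alpha k)$ and $D>0$. Let $P_0,\dots,P_k\in\cS_{\mu,L}$ satisfy $P_t(0)=0$ and $\nabla P_t(0)=0$. With $\chi=(\alpha L)^2/(\alpha L-1)$, put
\[
r=D\sqrt{160\chi k},\qquad \Gamma(c)=(1-1/k)\operatorname{sign}(c)(|c|-r)_+,\qquad \psi(c)=\frac1\alpha\int_0^c(y-\Gamma(y))\,dy .
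\]
Set $c_k=0$, $c_{k-1}=r/2$, and $c_t=r+c_{t+1}/(1-1/k)$ for $t\le k-2$. Then $A_\psi=\Gamma$, $\Gamma(c_t)=c_{t+1}$ for $t<k$, and $c_0\le ekr$. Moreover, there is $W\in\cS_{\mu,L}$ that agrees in value and gradient with $P_t(z)+\psi(c)$ on each set
\[
E_t=\{(z,c):\|z\|\le D,\ |c-c_t|\le r/8\},\qquad 0\le t\le k .
\]
\end{lemma}
\begin{proof}
The identities are immediate, and $c_0\le r\sum_{j<k}(1-1/k)^{-j}\le ekr$. Let $K=L-\mu$, $U_t=P_t-\frac\mu2\|\cdot\|^2$ and $u(c)=\psi(c)-\frac\mu2c^2$. Prescribe on $E_t$ the values and gradients of $U_t(z)+u(c)$. For $(z,c)\in E_t$ and $(z',c')\in E_s$, the quantity in Lemma~\ref{lem:ext} splits as $S_z+S_c$.

Almost everywhere $\psi''\in\{1/\alpha,1/(\alpha k)\}$. Hence $u''\ge1/(2\alpha k)$ and $1-u''/K\ge1-1/(\alpha L)=\alpha L/\chi$. It follows that
\[
S_c=\int_{c'}^{c}\big(u'(y)-u'(c')\big)\Big(1-\frac{u''(y)}K\Big)dy\ge\frac{L(c-c')^2}{4\chi k}.
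\]
If $s=t$, then $S_z\ge0$ because $U_t\in\cS_{0,K}$. If $s\ne t$, then $|c-c'|\ge r/4$, so $S_c\ge\frac52LD^2$. In this case we use
\[
U_t(z)\ge0,\qquad U_s(z')+\ip{\nabla U_s(z')}{z-z'}\le U_s(z)\le \tfrac12KD^2,\qquad \|\nabla U_t(z)-\nabla U_s(z')\|\le2KD
\]
to obtain $S_z\ge-\frac52KD^2$. Thus $S_z+S_c\ge0$ in both cases. Extend by Lemma~\ref{lem:ext} and add $\frac\mu2\|(z,c)\|^2$.
\end{proof}

\begin{lemma}[Prescribed amplification]\label{lem:gain}
Let $\alpha L>1$, let $k$ be odd, and let $\mu=1/(2\Lambda)$ and $1\le\tau\le\Lambda/(17\alpha)$. There are $\omega_1,\dots,\omega_{k-1}\in[1-\alpha L,1-\alpha\mu]$ such that the products $\pi_t=\prod_{j=t+1}^{k-1}\omega_j$ satisfy
\[
\sum_{t=0}^{k-1}\pi_t=\tau,\qquad\sum_{t=0}^{k-1}|\pi_t|\le2k\tau .
\]
\end{lemma}
\begin{proof}
Let $s=1-\alpha\mu\ge1-1/(2k)$ and $\Sigma_\ell=\sum_{i<\ell}s^i$. Bernoulli's inequality gives $\Sigma_\ell\ge(3\ell+1)/4$ for $1\le\ell\le k$. If $\tau\le\Sigma_k$, take all $\omega_j$ equal to a suitable number in $[0,s]$. This covers the case $q=1$, where $\Lambda=\alpha k$.

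Now let $\tau>\Sigma_k$, so that $q=\alpha L-1>1$. Let $\nu=\min\{k,q/(q-1)\}$, and let $\ell$ be the largest odd integer not exceeding $\nu$. Then
\[
\ell\ge\nu/3,\qquad q^{\ell-1}\le q^{1/(q-1)}\le e,\qquad \Lambda/\alpha\le\nu q^{k-1}.
\]
Take $\omega_j=s$ for $j<\ell$ and $\omega_j=-b$ for $j\ge\ell$, where $b\in[1,q]$. Since $k-\ell$ is even,
\[
\sum_t\pi_t=b^{k-\ell}\Sigma_\ell+\frac{1-b^{k-\ell}}{1+b}\ge b^{k-\ell}\big(\Sigma_\ell-\tfrac12\big)\ge\tfrac12\ell\,b^{k-\ell}.
\]
At $b=1$ the sum equals $\Sigma_\ell<\tau$. At $b=q$ it is at least $\Lambda/(6e\alpha)\ge\tau$. Choose $b$ so that it equals $\tau$. Every $|\pi_t|$ is then at most $b^{k-\ell}\le2\tau$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:none} and Theorem~\ref{thm:limit}}
If $\alpha L<1$, then $\|A_g(x)-A_g(y)\|\ge(1-\alpha L)\|x-y\|$, so $A_g^k$ is injective. For $f=g-\ip v\cdot$ we have $A_f=A_g+\alpha v$, and $A_g(\phi_M)=\phi_*=A_g(\phi_*)$. This proves Proposition~\ref{prop:none}.

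For the theorem, fix $f\in\cF((1-\sigma)\Delta)$ and let $y=A_f^k(\phi_0)$, so that $f(y)\le\inf f+\varepsilon$.

\emph{Points with small gradient.} Let $x$ be a point at which $w=\nabla f(x)$ satisfies $\|w\|\le\sigma\Delta/2$. Then $f'=f-2\ip w\cdot$ belongs to $\cF(\Delta)$, so $y'=A_{f'}^k(\phi_0)$ satisfies $f'(y')\le f'(x)+\varepsilon$. Together with convexity this gives
\[
\ip{w}{y'-x}\le f(y')-f(x)\le2\ip w{y'-x}+\varepsilon ,
\]
and hence $\ip w{x-y'}\le\varepsilon$. Lemma~\ref{lem:sens} gives $\|y'-y\|\le2\Lambda\|w\|$. Since $f(x)-f(y)\le\ip w{x-y}$, we conclude that
\begin{equation}\label{eq:pl}
f(x)-\inf f\le2\varepsilon+2\Lambda\|\nabla f(x)\|^2 .
\end{equation}

\emph{The starting point.} Let $w=\nabla f(\phi_*)$, so that $\|w\|\le\Delta$. Now take $f'=g-\ip w\cdot\in\cF(\Delta)$ and $y'=A^k_{f'}(\phi_0)$. Then
\[
0\le g(y')-g(\phi_*)\le\ip w{y'-\phi_*}+\varepsilon,\qquad\|y'-y\|\le2\Lambda\Delta .
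\]
As before, $f(\phi_*)-\inf f\le2\varepsilon+2\Lambda\Delta^2$.

\emph{Counting steps.} Let $x_t=A_{f,\eta}^t(\phi_*)$ and $e_t=f(x_t)-\inf f-2\varepsilon$. Then $e_0\le2\Lambda\Delta^2$ and $e_{t+1}\le e_t-\frac\eta2\|\nabla f(x_t)\|^2$. Suppose that $e_n>\varepsilon$. A step with $\|\nabla f(x_t)\|>\sigma\Delta/2$ lowers $e_t$ by more than $\eta\sigma^2\Delta^2/8$. Hence fewer than $16\Lambda/(\eta\sigma^2)$ of the first $n$ steps are of this kind. By \eqref{eq:pl}, every other step satisfies $e_{t+1}\le(1-\eta/(4\Lambda))e_t$, so there are fewer than $(4\Lambda/\eta)\log(2\Lambda\Delta^2/\varepsilon)$ of those. This contradicts the lower bound on $n$. \qed

\subsection{Proof of Theorem~\ref{thm:example}}
\emph{Construction.} The condition on $H$ forces $k\ge3$. We may assume that $H$ is diagonal. For each eigenvalue $\lambda$, apply Lemma~\ref{lem:gain} with $\tau=1/(\alpha\lambda)$. Collect the resulting numbers in diagonal matrices $\Omega_1,\dots,\Omega_{k-1}$, and set $\Omega_0=0$. The matrices $B_t=\alpha H\prod_{j=t+1}^{k-1}\Omega_j$ satisfy
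\begin{equation}\label{eq:B}
\sum_{t<k}B_t=I,\qquad \sum_{t<k}|(B_t)_{ii}|\le2k\quad\text{for each }i .
\end{equation}
Apply Lemma~\ref{lem:clock} with $D=2\Lambda\Delta$ to
\[
P_t(x)=\frac{x^\top(I-\Omega_t)x}{2\alpha}\quad(t<k),\qquad P_k(x)=\frac{x^\top Hx}2 .
\]
Then $r^2=640\chi k\Lambda^2\Delta^2$, and $r\ge80\Lambda\Delta$ because $\chi\ge4$.

Let $g$ be the convolution of $W$ with a smooth even probability density supported in the ball of radius $\Lambda\Delta$. Add a constant so that $g(0)=0$. Then $g\in\cS_{\mu,L}$, and its third derivatives are bounded. The map $\nabla W$ is affine on each $E_t$. Therefore $\nabla g=\nabla W$ on
\[
E_t'=\{(x,c):\|x\|\le\Lambda\Delta,\ |c-c_t|\le2\Lambda\Delta\}.
\]
Taking $t=k$ proves (a).

\emph{Proof of (b).} Let $\phi_M=(x,c)$ be any point with $\|x\|<\Lambda\Delta$ and $|c-c_0|<\Lambda\Delta$. Let $f=g+h\in\cF(\Delta)$. Write $\phi_t=(x_t,\hat c_t)=A_f^t(\phi_M)$ and $\nabla h(\phi_t)=(v_t,b_t)$. Whenever $\phi_t\in E'_t$ and $t<k$,
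\[
x_{t+1}=\Omega_tx_t-\alpha v_t,\qquad \hat c_{t+1}=\Gamma(\hat c_t)-\alpha b_t .
\]
Here $\Omega_0=0$, $\|\Omega_t\|\le q$, and $\Gamma$ is $1$-Lipschitz. By induction, for $1\le t\le k$,
\[
\|x_t\|\le\alpha\Delta\sum_{j<t}q^j\le\Lambda\Delta,\qquad|\hat c_t-c_t|\le\Lambda\Delta+t\alpha\Delta\le2\Lambda\Delta .
\]
So $\phi_t\in E_t'$ throughout. Since $\Gamma(\hat c_{k-1})=0$, we obtain
\[
Hx_k=-\sum_{t<k}B_tv_t,\qquad\hat c_k=-\alpha b_{k-1}.
\]
For $h=0$ this gives $\phi_k=0$, so $\phi_M$ is a meta-optimum. In general, \eqref{eq:B} gives
\[
\nabla f(\phi_k)=\Big(\sum_{t<k}B_t(v_k-v_t),\ b_k-b_{k-1}\Big).
\]
We have $\|\phi_t-\phi_k\|\le ekr+6\Lambda\Delta\le3kr$, so each difference in this formula has norm at most $3kr\tD$. Applying Cauchy--Schwarz in each coordinate, with \eqref{eq:B}, yields
\[
\|\nabla f(\phi_k)\|^2\le(4k^3+1)(3kr\tD)^2\le45k^5r^2\tD^2 .
\]
Since $\tD\le\mu/2$, the function $f$ is $1/(4\Lambda)$-strongly convex. Hence
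\[
f(\phi_k)-\min f\le2\Lambda\|\nabla f(\phi_k)\|^2\le57600\,\chi k^6(\Lambda\tD)^2\Lambda\Delta^2 .
\]

\emph{Proof of (c).} Let $u$ be a unit eigenvector of $H$ with eigenvalue $\lambda=17/\Lambda$, and let $f=g-\Delta'\ip ux$. Its minimizer is $(\Delta'u/\lambda,0)$. Since $\eta\lambda\le1/2$, the iterates from $0$ stay on the segment from $0$ to this point, where (a) applies. The error after $n$ steps is
\[
\frac{\Delta'^2}{2\lambda}(1-\eta\lambda)^{2n}\ge\frac{\Delta'^2}{2\lambda}e^{-4\eta\lambda n},
\]
which is the claimed bound. \qed

\subsection{Proof of Theorem~\ref{thm:universal}}
Put $\beta=1+\gamma/2$ and $L'=(1+\beta)/\alpha=L-L_0$. Let $J$ be the least even integer with $\beta^J\ge64BR/\delta$, and let $k=J+(n+1)(J+5)+2$. This $k$ has the stated order, and it determines $\mu'$.

For $f_0\in\cT$, define $F(x)=\alpha(\nabla f_0(x)-\mu'x)$. This map is $\frac12$-Lipschitz, and $\|F(0)\|\le\alpha\Delta\le R$. Hence $-F$ maps the ball of radius $3R$ into itself, and it has a fixed point $x^\circ$ with $\|x^\circ\|\le2R$.

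We first build a time-dependent system and then remove the time dependence with the clock. The state is $z=(x,w,w')$, where $w=(a,u,v)\in\R^d\times\R^p\times\R^p$ and $w'$ has the same dimension as $w$. A \emph{move} is a map $M=A_P$, where $P\in\cS_{\mu',L'}$, $P(0)=0$ and $\nabla P(0)=0$. Given moves $M_0,\dots,M_{k-1}$, consider
\begin{equation}\label{eq:system}
z_0=0,\qquad z_{t+1}=M_t(z_t)-(F(x_t),0,0).
\end{equation}

\emph{Step 1: available moves.} Every symmetric linear map with spectrum in $[-\beta,1-\alpha\mu']$ is a move, and this interval contains $[-\beta,\frac12]$.

Next, let $\Theta$ be $\frac12$-Lipschitz with $\Theta(0)=0$. We claim that some move satisfies $M(x,w,0)=(0,0,\Theta(w))$. Put $\lambda=1/\alpha-\mu'$ and $K=L'-\mu'$. On the subspace $\{w'=0\}$, prescribe the value $\frac\lambda2\|z\|^2$ and the gradient $(\lambda x,\lambda w,-\Theta(w)/\alpha)$. Since $\lambda\ge1/(2\alpha)$ and $K-\lambda\ge1/\alpha$,
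\[
S(z,\bar z)\ge\frac{\lambda(K-\lambda)-1/(4\alpha^2)}{2K}\|z-\bar z\|^2\ge0 .
\]
Extending by Lemma~\ref{lem:ext} and adding $\frac{\mu'}2\|z\|^2$ proves the claim.

\emph{Step 2: the program.} Define $\Theta_0(a,u,v)=(0,-4u,0)$, and for $1\le i\le n$ define
\[
\Theta_i(a,u,v)=(a^+,\,2\Pi a^+-4u,\,0),\qquad a^+=\Psi_i(-a,\,-2v-\alpha\mu'\Pi a).
\]
These maps fix $0$ and are $16B$-Lipschitz, so $2\beta^{-J}\Theta_i$ is $\frac12$-Lipschitz. By Step~1, all of the following are moves. The first three also set $w'$ to $0$.
\begin{align*}
\mathsf Q_1&:(x,a,u,v)\mapsto(u/2,-a,x/2,0),&\mathsf C_i&:(x,w,0)\mapsto(0,0,2\beta^{-J}\Theta_i(w)),\\
\mathsf Q_2&:(x,a,u,v)\mapsto(0,-a,-u,0),&\mathsf S&:(x,w,w')\mapsto(0,w'/2,w/2),\\
\mathsf Q_3&:(x,a,u,v)\mapsto(v/2,-a,-u,x/2),&\mathsf A&:(x,w,w')\mapsto(0,-\beta w,0),\\
&&\mathsf E&:(x,w,w')\mapsto((1-\alpha\mu')x,0,0).
\end{align*}
The program starts with $J$ copies of $\mathsf A$. It then runs rounds $i=0,\dots,n$, where round $i$ consists of $\mathsf Q_1,\mathsf Q_2,\mathsf Q_3,\mathsf C_i,\mathsf S$ and $J$ copies of $\mathsf A$. A final round, numbered $n+1$, consists of $\mathsf Q_1,\mathsf E$. There are $k$ moves in total, and none depends on $f_0$.

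\emph{Step 3: what the program computes.} Suppose that round $i\le n$ of \eqref{eq:system} begins at $x=\hat x_i$, $w=(a,u,0)$ and $w'=0$. After $\mathsf Q_1$, the $x$-component is
\[
y_i=u/2-F(\hat x_i).
\]
Every other step of the round maps $x$ to $-F(x)$; for $\mathsf Q_3$ this uses $v=0$. After $\mathsf Q_3$ we have $w=(-a,\hat x_i/2,-F(y_i)/2)$. Since $J$ is even, the rest of the round replaces this $w$ by $\Theta_i(w)$ and leaves $w'=0$.

Round $0$ begins with $w=0$. By induction, round $i\ge1$ begins with
\[
w=\big(a_{i-1},\,2(\Pi a_{i-1}-\hat x_{i-1}),\,0\big),
\]
where $a_0=0$ and, for $1\le i\le n$,
\[
a_i=\Psi_i\big(a_{i-1},\alpha\nabla f_0(\Pi a_{i-1})+\xi_i\big),\qquad\xi_i=F(y_i)-F(\Pi a_{i-1}).
\]
Define $y_{n+1}$ in the same way as the other $y_i$. The final round ends at
\begin{equation}\label{eq:final}
z_k=\big(y_{n+1}-\alpha\nabla f_0(y_{n+1}),\,0,\,0\big).
\end{equation}

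\emph{Step 4: errors and size.} Assume the hypothesis of (c), and let $e_i=\|\hat x_i-x^\circ\|$. Since $x^\circ=-F(x^\circ)$, for $1\le i\le n+1$ we have
\begin{equation}\label{eq:query}
\|y_i-\Pi a_{i-1}\|=\|\hat x_{i-1}+F(\hat x_i)\|\le e_{i-1}+e_i/2 .
\end{equation}
We show by induction that $e_i\le\delta/2$ for all $i$, using $2^{-J}\le\delta/(64R)$. Until the end of round $0$, every step maps $x$ to $-F(x)$. Hence $e_1\le e_0\le2^{-J}\cdot2R\le\delta/2$.

Suppose that $e_0,\dots,e_i\le\delta/2$, where $1\le i\le n$. By \eqref{eq:query}, the errors $\xi_1,\dots,\xi_i$ have norm at most $\delta$. So $a_0,\dots,a_i$ is the beginning of a $\delta$-inexact run, and these states have norm at most $R$. Thus $\|y_i\|\le2R$ and
\[
e_{i+1}\le2^{-J}\|y_i-x^\circ\|\le2^{-J}\cdot4R\le\delta/2 .
\]
This completes the induction. By \eqref{eq:query}, $y_{n+1}$ is the output of a $\delta$-inexact run.

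It also follows that $\|x_t\|\le3R$ at all times. For the last step, this uses that $A_{f_0}$ is nonexpansive. The vector $(w,w')$ has norm at most $9R$ at the start of a round, and at most $4R$ after each $\mathsf Q_j$. From $\mathsf C_i$ onward, its norm is at most its norm at the start of the next round. Therefore $\|z_t\|\le12R$ for all $t$.

\emph{Step 5: one convex function.} For $t<k$, let $P_t$ be the function that defines $M_t$, and let
\[
P_k(z)=\frac{\mu'}2\|x\|^2+\frac{\|w\|^2+\|w'\|^2}{2\alpha}.
\]
Apply Lemma~\ref{lem:clock} with parameters $\mu'$, $L'$ and $D=12R$. Set $V=W-\frac{\mu'}2\|x\|^2$ and $\phi_M=(0,c_0)$. Since $2<\alpha L'\le5/2$, we have $\|\phi_M\|=O(k^{3/2}R)$.

The function $V$ is convex and equals $\|(w,w',c)\|^2/(2\alpha)$ on $E_k$. So $V\ge0$ everywhere, and $V$ is a lift with auxiliary weights $(w,w',c)$. Writing $f=(f_0-\frac{\mu'}2\|x\|^2)+W$ proves (a).

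As long as $\|z_t\|\le D$, gradient descent on $f$ from $\phi_M$ visits exactly the points $(z_t,c_t)$, with $z_t$ given by \eqref{eq:system}. If $\nabla f_0(0)=0$, then every $z_t$ is $0$, which proves (b). Under the hypothesis of (c), Step~4 and \eqref{eq:final} give
\[
f(A_f^k(\phi_M))=f_0\big(y_{n+1}-\alpha\nabla f_0(y_{n+1})\big)\le f_0(y_{n+1}),
\]
since $\alpha L_0\le1$. This proves (c). \qed

\subsection{Proof of Corollary~\ref{cor:rate}}
We simulate an accelerated extragradient method of the type studied by \citet{monteiro2013} and \citet{kovalev2022}. We include its short analysis in order to track errors. Let $h=f_0-g_0$ and $\kappa=1/(\alpha\mu)$, so that $\kappa\ge2$ and $L_0\le\mu\kappa/2$. We may assume $\tD\le2L_0$. Put $\lambda=\mu+\tD$ and $\tau=\sqrt{\mu/(\lambda+\mu)}$, so that $\tau^{-2}\le2\kappa$.

The state is $(y,x,s)$, initially zero. One iteration makes two queries and computes
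\begin{align*}
x^+&=\arg\min_{u}\Big\{g_0(u)+\ip{\nabla f_0(y)-\nabla g_0(y)}{u}+\frac\lambda2\|u-y\|^2\Big\},\\
s^+&=(1-\tau)s+\tau\Big(x^+-\frac{\nabla f_0(x^+)}\mu\Big),\qquad y^+=\frac{x^++\tau s^+}{1+\tau}.
\end{align*}
The state between the two queries is $(x^+,x^+,s)$. Proximal maps are nonexpansive and $\nabla g_0(0)=0$. Hence this is a method in our sense, with $B=O(\kappa)$. The relation $y=(x+\tau s)/(1+\tau)$ holds at the start of every iteration, also in inexact runs.

\emph{An exact iteration.} Let $x_*$ minimize $f_0$, and define
\[
\Phi(x,s)=f_0(x)-f_0(x_*)+\frac\mu2\|s-x_*\|^2,\qquad G=\nabla f_0(x^+).
\]
The optimality condition for $x^+$ reads $G-\lambda(y-x^+)=\nabla h(x^+)-\nabla h(y)$. The right side has norm at most $\lambda\|y-x^+\|$. Squaring gives
\begin{equation}\label{eq:ms}
\ip G{y-x^+}\ge\|G\|^2/(2\lambda).
\end{equation}
Expanding the square and using the convexity of $\|\cdot\|^2$, we find
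\begin{align*}
\frac\mu2\|s^+-x_*\|^2\le{}&(1-\tau)\frac\mu2\|s-x_*\|^2+\tau\Big[\frac\mu2\|x^+-x_*\|^2-\ip G{x^+-x_*}\Big]\\
&-\tau(1-\tau)\ip G{s-x^+}+\frac{\tau^2}{2\mu}\|G\|^2 .
\end{align*}
By strong convexity, the bracket is at most $f_0(x_*)-f_0(x^+)$. Also $f_0(x^+)\le f_0(x)-\ip G{x-x^+}$. Therefore
\[
\Phi(x^+,s^+)\le(1-\tau)\Phi(x,s)-(1-\tau^2)\ip G{y-x^+}+\frac{\tau^2}{2\mu}\|G\|^2\le(1-\tau)\Phi(x,s),
\]
where the last step uses \eqref{eq:ms} and $(1-\tau^2)/\lambda=\tau^2/\mu$.

\emph{Inexact runs.} Errors of size $\delta$ change $x^+$ by at most $\kappa\delta$ and $s^+$ by at most $(2\kappa+\kappa^2/2)\delta$. The total change is at most $2\kappa^2\delta$. Since $\|\nabla\Phi\|^2\le2L_0\Phi$, the function $\sqrt\Phi$ is $\frac12\sqrt{\mu\kappa}$-Lipschitz. The value $\Phi_j$ after $j$ iterations thus satisfies $\sqrt{\Phi_{j+1}}\le(1-\tau/2)\sqrt{\Phi_j}+\sqrt\mu\,\kappa^{5/2}\delta$. As $\Phi_0\le\Delta^2/\mu$,
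\[
\sqrt{\Phi_j}\le e^{-\tau j/2}\frac{\Delta}{\sqrt\mu}+3\sqrt\mu\,\kappa^3\delta .
\]
Take $\delta=\sqrt{\varepsilon/\mu}/(6\kappa^4)$. Then $\Phi_j\le4\Delta^2/\mu$ for all $j$. Each of $x,s,y$ lies within $\sqrt{2\Phi_j/\mu}$ of $x_*$, so all states have norm at most $R=7\Delta/\mu$.

For $j=\lceil\tau^{-1}\log(4\kappa\Delta^2/(\mu\varepsilon))\rceil$ we get $\Phi_j\le\varepsilon/\kappa$. The output then has error at most $\frac{L_0}2(\sqrt{2\Phi_j/\mu}+\delta)^2\le\varepsilon$. Theorem~\ref{thm:universal} with $n=2j$ completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}
(a) Let $u$ be a unit eigenvector for the eigenvalue $\mu$, and consider the two tasks $g_0\mp\Delta\ip ux$. By \eqref{eq:lift}, the $x$-components of the two outputs lie within $\Delta/(2\mu)$ of $\pm\Delta u/\mu$. They are therefore at least $\Delta/\mu$ apart. By Lemma~\ref{lem:sens}, they are at most $2\alpha k\Delta$ apart. Since $V(x,0)=0$ near $0$, we have $L\ge L_0$. Hence $k\ge1/(2\alpha\mu)\ge L_0/(4\mu)$.

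(b) We use the classical chain and resisting oracle \citep{nemirovski1983,nesterov2004}, truncated so that the gradient gap is at most $\Delta$ everywhere. Suppose that $k+1\le\frac15(\tD/\mu)^{1/2}$. Put $N=4(k+1)$ and $b=2\Delta/\tD$. For orthonormal $u_1,\dots,u_N$, define $\rho(x)\in\R^N$ by
\[
\rho_1=\ip{u_1}x-b,\qquad\rho_i=\ip{u_i-u_{i-1}}x\quad(2\le i\le N).
\]
Let $\zeta(t)=\tD t^2/8$ on $[0,b]$, continued by its tangent line for $t>b$, and let $h(x)=\zeta(\|\rho(x)\|)$. The linear part of $\rho$ has norm at most $2$. Hence $h\in\cS_{0,\tD}$ and $\|\nabla h\|\le\Delta$, so $f_0=g_0+h$ is an admissible task.

If $x$ is orthogonal to every $u_i$ with $i>t$, then $\nabla h(x)$ is determined by $x$ and $u_1,\dots,u_{t+1}$. Let $x_0,\dots,x_k$ be the $x$-components of the iterates. We can therefore construct the vectors and the iterates together, choosing each $u_{t+1}$ orthogonal to $u_1,\dots,u_t$ and to $x_0,\dots,x_{\min\{t,k\}}$. This is possible because $p\ge5(k+1)$.

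With this choice, $\sum_{i\le k+1}\rho_i(x_k)=-b$, and so $f_0(x_k)\ge\tD b^2/(8(k+1))$. On the other hand, evaluating $f_0$ at $\sum_ib(1-i/N)u_i$ gives
\[
\min f_0\le\frac{\tD b^2}{8N}+\frac{\mu b^2N}6\le\frac{\tD b^2}{16(k+1)} .
\]
By \eqref{eq:lift}, the error is at least $\Delta^2/(4\tD(k+1))\ge\frac54\Delta^2\mu^{1/2}\tD^{-3/2}>\varepsilon$, a contradiction. \qed

\end{document}
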